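\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[textheight=630pt,textwidth=468pt,centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\W}{\overrightarrow{W}}
\newcommand{\LL}{\tilde L^N}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\dist}{d}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gr}{Gr}

\begin{document}

\title[Worst-case rate of SGD in linear networks]{Universality and slow convergence of stochastic gradient descent for regularized linear neural networks}
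\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic gradient descent (SGD) on a linear network with a regularized square loss approaches the critical set almost surely, whether or not the data are whitened. This was recently proved by Nguegnang, Bah, Rauhut and Terstiege. We determine how slow the convergence can be. For layers of size at most $d$ and polynomially decaying step sizes, the distance to the critical set is always $O(k^{-\alpha})$ with $\alpha=2^{-O(d^2)}$, and we construct data for which it decays no faster than $k^{-\alpha}$ with $\alpha=2^{-d^{2-o(1)}}$. Two layers and nearly whitened data suffice. The example comes from a universality theorem: every nonempty real projective algebraic set occurs as the set of optimal product matrices of a regularized linear network. In particular, exact training is complete for the existential theory of the reals. The constructions also apply to ordinary weight decay.
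\end{abstract}

\maketitle

\section{Introduction}

Linear networks are the standard test case for the optimization theory of deep learning, because their loss is non-convex and can still be analyzed with the singular value decomposition (SVD). Without regularization, the minimizers are known explicitly and local minima are global \cite{BH,Kaw}. Gradient flow and gradient descent converge to critical points and, for two layers, to global minimizers from almost every initialization \cite{BRTW,NRT}.

The picture remains explicit under weight decay, provided that the data are whitened. Chen, Jiang and Wang describe all critical points in this case \cite{CJW2}; see also \cite{KP}. Apart from exceptional regularization parameters, and under a mild condition on the widths, they also show that the distance to the critical set is locally bounded by a multiple of the gradient norm \cite{CJW1}. This gives linear convergence of gradient descent. Known negative results concern other phenomena, such as long transients at large depth \cite{Sha} or spurious stationary points for more general quadratic losses \cite{OPY}.

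Nguegnang, Bah, Rauhut and Terstiege \cite{NBRT} treat SGD on arbitrary data. They penalize a power of the norm of the weights and prove three almost sure statements: the loss converges, the gradient tends to zero, and so does the distance to the critical set. They give no rates. The results above suggest that a rate should follow from a closer look at the critical set, with an exponent depending only on the depth, the regularizer and the step sizes.

We show that this is true for the first two statements and false for the third. Once the data are not exactly whitened, the regularized loss can be almost as degenerate as an arbitrary polynomial in the same number of variables. Our contributions are the following.
\begin{itemize}
\item We prove a \textbf{universality theorem}. The optimal product matrices can form any nonempty real projective algebraic set, and exact training is $\exists\RR$-complete.
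\item We prove a \textbf{lower bound for SGD}. With layers of size at most $d$, the rate exponent for the distance to the critical set can be as small as $2^{-d^{2-o(1)}}$.
\item We give an \textbf{upper bound} showing that the exponent is never below $2^{-O(d^2)}$.
\end{itemize}

Training was known to be $\exists\RR$-complete for specially wired networks \cite{AKM} and for fully connected ReLU networks \cite{BHJMW}, while unregularized fully connected linear networks are the basic tractable case \cite{BGR}. The related unbalanced Procrustes problem was recently shown to be NP-hard \cite{Shu}. We know of no earlier universality theorem for fully connected linear networks, nor of an example in which the rate exponent tends to zero with the width.

Several ideas are borrowed. Encoding varieties by configurations of subspaces is in the tradition of Mn\"ev \cite{Mn} and Reineke \cite{Rei}, and common isotropic subspaces are used for hardness in \cite{BCGQS}. Iterated powers are the classical source of large \L ojasiewicz exponents \cite{Kol}. Isolating many scalar products inside one matrix product by means of Behrend's spheres \cite{Beh} goes back to \cite{RS,CW}. The upper bound is a \L ojasiewicz argument of the kind developed in \cite{Tad,DK}.

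\section{Problem statement and results summary}

\subsection{Problem statement}
We use the notation of \cite{NBRT}. Fix $N\ge2$, $\beta\ge1$ and $\lambda>0$. A network is a tuple $\W=(W_1,\dots,W_N)$ with $W_j\in\RR^{d_j\times d_{j-1}}$, and $W=W_N\cdots W_1$ is its product matrix. For data $X\in\RR^{d_0\times m}$, $X\neq0$, and $Y\in\RR^{d_N\times m}$, the loss is
\[
\LL(\W)=\frac1{2m}\|Y-WX\|_F^2+\lambda\,\rho(\W)^\beta,\qquad \rho(\W)=\frac12\sum_{j=1}^N\|W_j\|_F^2 .
\]
Ordinary weight decay is the case $\beta=1$. We write $\Crit$ for the set of critical points of $\LL$ and $\dist$ for distance. SGD is the recursion
\[
\W(k+1)=\W(k)-\eta_k\nabla\LL_{S_k}(\W(k)).
\]
The batches $S_k\subset\{1,\dots,m\}$ are independent uniform subsets of a fixed size $T$, and $\LL_S$ averages the data term over $S$ only. The step size $\eta_k\geq0$ may depend on $S_0,\dots,S_{k-1}$. We ask how fast $\dist(\W(k),\Crit)$ must tend to zero.

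\subsection{Results summary}
The main results are Theorem~\ref{thm:universal} on the set of minimizers and Theorem~\ref{thm:lower} on the rate. Corollary~\ref{cor:rate} shows that the latter is nearly optimal.

The mechanism is easiest to see for $N=2$ and $\beta=\lambda=1$. Suppose that $XX^T/m=A^TA$ and $YX^T/m=I+A$. Up to an additive constant, the loss of a balanced network is then the sum of
\[
\tfrac12\|sAv-u\|^2+\tfrac s2\|u-v\|^2-\tfrac12
\]
over the singular triples $(s,u,v)$ of $W$. A network of hidden width $r$ therefore looks for $r$ orthonormal eigenvectors of the nonsymmetric matrix $A$. The inner products between different eigenspaces can be prescribed, so orthogonality imposes bilinear equations of our choice.

Proposition~\ref{prop:realize} carries this out for all $N$, $\beta$ and $\lambda$. Proposition~\ref{prop:chain} packs $d^{2-o(1)}$ successive squarings into the available equations. Lemma~\ref{lem:barrier} turns the resulting flat minimum into a lower bound for the iterates.

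\section{Preliminaries}

\subsection{Key ingredients}
For $\beta>N$, two step size rules are considered in \cite{NBRT}. The deterministic rule is $\eta_k=c_0b_k$, with an explicit $c_0$ depending on the problem and on $\W(0)$. The adaptive rule is $\eta_k=b_k\min\{(\beta\lambda\rho(\W(k))^{\beta-1})^{-1},c_1\}$, with any $c_1>0$. We use the schedules
\begin{equation}\label{eq:schedule}
b_k=b_0(k+1)^{-\gamma},\qquad 0<b_0\le1,\quad \tfrac12<\gamma<1 .
\end{equation}

\begin{theorem}[{\cite[Propositions 11, 12 and Theorem 13]{NBRT}}]\label{thm:source}
Let $\beta>N$ and use either rule with \eqref{eq:schedule}. The iterates stay in a deterministic ball. Almost surely $\LL(\W(k))$ converges, $\nabla\LL(\W(k))\to0$ and $\dist(\W(k),\Crit)\to0$.
\end{theorem}

Both rules satisfy $c_-b_k\le\eta_k\le c_+b_k$ with deterministic $c_\pm>0$, where $c_+$ depends neither on $b_0$ nor on $\W(0)$.

The upper bound needs two forms of the \L ojasiewicz inequality.

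\begin{theorem}[\cite{Loj} and \cite{KS}]\label{thm:loj}
Let $\mathcal K\subset\RR^n$ be compact.
\begin{enumerate}[(a)]
\item For a polynomial $f$ and $f_0\in\RR$ there is $c>0$ such that $\|\nabla f\|\ge c|f-f_0|$ in a neighborhood of $\mathcal K\cap\{f=f_0\}$.
\item For a polynomial map $F$ on $\RR^n$ of degree at most $e$ that has a zero, there is $c>0$ such that $\|F(z)\|\ge c\dist(z,F^{-1}(0))^{e(6e-3)^{n-1}}$ for $z\in\mathcal K$.
\end{enumerate}
\end{theorem}

The lower bound uses minima that are flat in exactly one direction.

\begin{definition}\label{def:valley}
Let $p\ge4$ be even. A smooth function $f$ on a Riemannian manifold has a \emph{valley of order $p$} at $z_0$ if there are a smooth curve $z(x)$, defined for small $x$, with $z(0)=z_0$ and $z'(0)\ne0$, and a constant $C$ such that
\begin{enumerate}[(i)]
\item $f(z(x))-f(z_0)\le Cx^p$;
\item for every $z$ near $z_0$ there is an $x$ with $\dist(z,z(x))^2+x^p\le C\,(f(z)-f(z_0))$.
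\end{enumerate}
\end{definition}

This property is unaffected by a change of metric, or by replacing $f-f(z_0)$ with a smooth function that is comparable to it up to constant factors.

\begin{lemma}\label{lem:barrier}
Let $f$ have a valley of order $p$ at $z_0$. Then $z_0$ is a strict local minimizer and an isolated critical point. In a neighborhood of $z_0$ there is a smooth function $\psi$ that vanishes at $z_0$, takes positive values arbitrarily close to $z_0$, and satisfies
\[
\langle\nabla\psi,\nabla f\rangle\le C|\psi|^{p-1}.
\]
\end{lemma}

The proof is in Section~\ref{prf:barrier}.

\subsection{Our setting}
In the constructions, $d_0=d_N$ and all hidden widths equal some $r\le d_0$. The group $G=O(r)^{N-1}$ acts by $W_j\mapsto O_jW_jO_{j-1}^T$, where $O_0=O_N=I$. The action is isometric and preserves $W$ and $\LL$. It is free on the open set $\mathcal M=\{\W:\rank W=r\}$, because there $W_1,\dots,W_{N-1}$ have full row rank. Hence $\mathcal M/G$ is a Riemannian manifold, and inner products of gradients of invariant functions may be computed on $\mathcal M$ or on $\mathcal M/G$.

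Let $s_l(W)$ denote the singular values of $W$, and put
\[
\Delta(\W)=\rho(\W)-\frac N2\sum_l s_l(W)^{2/N}.
\]
The following facts on balanced factorizations are essentially known. A proof is included in the appendix.

\begin{lemma}\label{lem:balanced}
We have $\Delta\ge0$. If $\rank W=r$, the factorizations of $W$ with $\Delta=0$ form one orbit $\B(W)\in\mathcal M/G$, which depends smoothly on $W$. If $W$ lies in a fixed compact set of matrices of rank $r$ and $\Delta(\W)$ is small, then $\dist(\W,\B(W))^2\le C\Delta(\W)$.
\end{lemma}

Finally, for $1\le n<D$ let $\Gr(n,D)$ be the manifold of orthogonal projections of rank $n$ in $\RR^{D\times D}$. A list of matrices $A_1,\dots,A_g\in\RR^{D\times D}$ defines the function
\begin{equation}\label{eq:E}
E(P)=\sum_{j=1}^g\|PA_jP\|_F^2,\qquad P\in\Gr(n,D).
\end{equation}
Its zeros correspond to the $n$-dimensional subspaces on which all the bilinear forms $A_j$ vanish.

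\section{Theoretical results}

\subsection{Universality of the set of minimizers}
The first proposition transfers the zeros of $E$, together with their degeneracy, to a linear network.

\begin{proposition}\label{prop:realize}
Let $E$ be as in \eqref{eq:E}, and set $d_0=d_N=m=(4g-1)D$ and $r=(2g-1)D+n$. There are data $X,Y$, a number $L_*$, and an injective affine map $\Phi$ sending $\Gr(n,D)$ to matrices of rank $r$, with the following properties.
\begin{enumerate}[(a)]
\item $\LL\ge L_*$, with equality on $\B(\Phi(P))$ whenever $E(P)=0$.
\item Suppose that $n=1$ and that each matrix $e_ie_j^T-e_je_i^T$, $i<j$, occurs at least $D$ times in the list. Then equality holds nowhere else.
\item If $E(P_0)=0$ and $E$ has a valley of order $p$ at $P_0$, then $\LL$ has a valley of order $p$ at $\B(\Phi(P_0))\in\mathcal M/G$.
\end{enumerate}
The condition number of $X$ can be taken arbitrarily close to one.
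\end{proposition}

The proof is in Section~\ref{prf:realize}. We identify $\RR\mathbb P^{D-1}$ with $\Gr(1,D)$.

\begin{theorem}\label{thm:universal}
Let $\mathcal Z\subset\RR\mathbb P^{D-1}$ be the nonempty common zero set of finitely many quadratic forms. For all $N\ge2$, $\beta\ge1$ and $\lambda>0$ there are layer sizes and data such that the product matrices of the global minimizers of $\LL$ form exactly the image of $\mathcal Z$ under an injective affine map.
\end{theorem}

A Veronese embedding brings every real projective algebraic set into this form. By the Nash--Tognoli theorem (see \cite{KolN}), every closed smooth manifold is therefore diffeomorphic to the set of optimal product matrices of some two-layer network with weight decay. By contrast, for $\lambda=0$ and invertible $X$ and $Y$, the Eckart--Young theorem shows that this set is a point or a Grassmannian.

Recall that $\exists\RR$ consists of the problems that reduce in polynomial time to the solvability of integer polynomial equations and inequalities over $\RR$. It contains NP.

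\begin{corollary}\label{cor:ER}
Fix $N\ge2$, an integer $\beta\ge1$ and a rational $\lambda>0$. Given the layer sizes in unary, rational data and a rational number $L$, it is $\exists\RR$-complete to decide whether $\min\LL\le L$.
\end{corollary}

Both statements are proved in Section~\ref{prf:universal}.

\subsection{Rate of convergence of SGD to the set of critical points}
The equations $z_{i+1}=z_i^2$ for $i<\ell$, together with $z_\ell^2=0$, produce a valley of order $2^{\ell+1}$. Encoding them one at a time would require width at least $\ell$. The next proposition encodes them with width $\ell^{1/2+o(1)}$.

\begin{proposition}\label{prop:chain}
Let $\eps\in(0,1)$. For every sufficiently large $d$ there is a function \eqref{eq:E} with $(4g-1)D\le d$ that has a valley of order $2^{\ell+1}$ at one of its zeros, where $\ell\ge d^{2-\eps}$.
\end{proposition}

\begin{theorem}\label{thm:lower}
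Let $N\ge2$, $\beta\ge1$, $\lambda>0$, $\gamma\in(\frac12,1)$ and $\eps\in(0,1)$. For every sufficiently large $d$ there are layer sizes $d_j\le d$, data with $m\le d$, a nonempty open set $\mathcal U$ and constants $c,C>0$ with the following property. If $\W(0)\in\mathcal U$ and $\eta_k\le\eta\,(k+1)^{-\gamma}$ for a constant $\eta$, then, for every batch size and with probability at least $1-C\eta^2$,
\[
\dist(\W(k),\Crit)\ \ge\ c\,(k+1)^{-2^{-d^{2-\eps}}}\qquad\text{for all }k\ge0 .
\]
On the same event, every critical accumulation point of the iterates is a global minimizer.
\end{theorem}

The proofs are in Sections~\ref{prf:chain} and \ref{prf:lower}. Theorem~\ref{thm:lower} covers both rules of Theorem~\ref{thm:source}, with $\eta=c_+b_0$. On the stated event SGD then does approach the global minimizers. However, it cannot come within distance $\delta$ of any critical point until $k+1\geq(c/\delta)^{2^{d^{2-\eps}}}$.

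In the other direction we have the following rates, proved in Section~\ref{prf:upper}.

\begin{proposition}\label{prop:upper}
In the setting of Theorem~\ref{thm:source}, let $\beta$ be an integer and let $0<a<\min\{\gamma-\frac12,1-\gamma\}$. Write $L_\infty$ for the limit of the loss. Almost surely,
\[
\LL(\W(k))-L_\infty=O(k^{-a}),\qquad \|\nabla\LL(\W(k))\|_F=O(k^{-a/3}),
\]
and $\dist(\W(k),\Crit)=O(k^{-\alpha})$ with $\alpha=\frac a3(12\beta)^{-Nd^2}$, where $d=\max_jd_j$.
\end{proposition}

Theorem~\ref{thm:lower} with small $b_0$ and Proposition~\ref{prop:upper} combine as follows.

\begin{corollary}\label{cor:rate}
Fix $N\ge2$, an integer $\beta>N$, $\lambda>0$, $\gamma\in(\frac12,1)$ and one of the two step size rules. Let $\alpha(d)$ be the supremum of all $\alpha$ such that $\dist(\W(k),\Crit)=O(k^{-\alpha})$ almost surely, for all layer sizes up to $d$ and all data, initializations, batch sizes and $b_0\in(0,1]$. Then
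\[
2^{-O(d^2)}\le\alpha(d)\le2^{-d^{2-o(1)}},\qquad\text{and hence}\qquad\lim_{d\to\infty}\frac{\log\log(1/\alpha(d))}{\log d}=2 .
\]
\end{corollary}

\subsection{Discussion of the scope of the results}
These are worst-case statements. The data are specially constructed, the hidden layers are narrower than the input, and $\mathcal U$ and $c$ depend on the instance. We make no claim about generic data. The examples do show that no bound on the condition number of $X$, short of exact whitening, can restore a reasonable exponent.

The boundary case $\beta=N$ is allowed in \cite{NBRT} when $\lambda$ is large relative to the data. Our examples are not designed to satisfy that condition. We also leave open whether $d^{2-o(1)}$ can be replaced by a constant multiple of $d^2$.

\section{Proofs}

Unless stated otherwise, the constants $c$, $C$ and those implied by $O(\cdot)$ may depend on the instance and change from line to line.

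\subsection{Proof of Lemma~\ref{lem:barrier}}\label{prf:barrier}
\begin{proof}
Assume $f(z_0)=0$. By Definition~\ref{def:valley}(ii), near $z_0$ the function $f$ dominates a multiple of the squared distance to the curve, and also a multiple of $\dist(z,z_0)^p$. Together with (i), this shows that the Hessian at $z_0$ is positive semidefinite with kernel $\RR z'(0)$.

The splitting lemma \cite{GM} therefore gives smooth coordinates $(x,y)$, centered at $z_0$ and with $x$ scalar, in which $f=f_1(x)+\|y\|^2$. We have $f_1(x)\ge cx^p$. Since the curve is tangent to the $x$-axis, (i) gives $f_1(x)\le Cx^p$. Thus $f_1$ is $x^p$ times a positive smooth function, and after changing the coordinate $x$,
\[
f=x^p+\|y\|^2 .
\]
This proves the first assertion.

Write the inverse metric in blocks $g_{11},g_{12},g_{21},g_{22}$ according to $(x,y)$, and put
\[
\phi=x-g_{12}(x,0)\,g_{22}(x,0)^{-1}y .
\]
In $\langle\nabla\phi,\nabla\|y\|^2\rangle$ the terms linear in $y$ cancel. Hence $\langle\nabla\phi,\nabla f\rangle=O(|x|^{p-1}+\|y\|^2)$. Also $\|\nabla f\|^2\ge c\|y\|^2$. For a large constant $C_1$, the function $\psi=\phi-C_1f$ therefore satisfies
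\[
\langle\nabla\psi,\nabla f\rangle\le C|x|^{p-1}-\|y\|^2 .
\]
Near the origin $|x|\le2|\psi|+C\|y\|$. Since $p-1>2$, the right-hand side is at most $C|\psi|^{p-1}$ on a smaller neighborhood. Finally, $\psi(x,0)=x-C_1x^p$ is positive for small $x>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:realize}}\label{prf:realize}
\begin{proof}
\emph{Step 1: the subspaces.}
Let $h=4g-1$. Call an index $i\in\{1,\dots,h\}$ \emph{primal} if $i\le2g$ and \emph{dual} otherwise. Put $r_i=n$ and $P^{(i)}=P$ for primal $i$, and $r_i=D-n$ and $P^{(i)}=I-P$ for dual $i$. Then $\sum_ir_i=r$.

Define a symmetric matrix $K$ with $h\times h$ blocks of size $D$ by
\[
K_{2j-1,2j}=A_j=K_{2j,2j-1}^T\quad(j\le g),\qquad K_{ij}=I\quad\text{if exactly one of $i,j$ is primal},
\]
with all other blocks zero. Choose $\delta>0$ with $\delta\|K_{ij}\|\le2^{-N}/h$ for all $i,j$. Then $\Gamma=I+\delta K$ is positive definite. Split $J=\Gamma^{1/2}$ into block columns $J_1,\dots,J_h$. They satisfy
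\[
J_i^TJ_i=I,\qquad J_i^TJ_j=\delta K_{ij}\quad(i\ne j).
\]

\emph{Step 2: a nonnegative matrix polynomial.}
Choose distinct $t_1,\dots,t_h\in[1,2]$ and let
\[
q(t)=t^{N-1}(t+N-1).
\]
Let $\chi_{ij}$ be the affine function that agrees with $q$ at $t_i$ and $t_j$; for $i=j$ take the tangent. Since $J$ is invertible, there are unique symmetric matrices $\Sigma$ and $M$ with
\begin{equation}\label{eq:SigmaM}
J_i^T\big(tM-(t+N-1)\Sigma\big)J_j=\chi_{ij}(t)\,\Gamma_{ij}\qquad\text{for all }t,i,j .
\end{equation}
Set $Q(t)=q(t)I+(t+N-1)\Sigma-tM$. For $v=\sum_iJ_i\xi_i$, Newton's interpolation formula gives
\[
v^TQ(t)v=\sum_{i,j}(t-t_i)(t-t_j)\,q[t,t_i,t_j]\,\xi_i^T\Gamma_{ij}\xi_j .
\]
The divided difference $q[t,t_i,t_j]$ is a polynomial of degree $N-2$ in its three arguments, with nonnegative integer coefficients. For $t\ge0$ it therefore lies between $q[t,1,1]\ge1$ and $2^{N-2}q[t,1,1]$. By the choice of $\delta$ and the Cauchy--Schwarz inequality, the terms with $i\ne j$ sum in absolute value to at most a quarter of those with $i=j$. Consequently
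\begin{equation}\label{eq:pencil}
v^TQ(t)v\ge\frac12\sum_i(t-t_i)^2\|\xi_i\|^2\quad(t\ge0),\qquad Q(t_i)J_i=0 .
\end{equation}
The second statement holds because $\chi_{ji}(t_i)=q(t_i)$ for every $j$.

In particular $\Sigma=Q(0)/(N-1)$ is positive definite. The blocks of $J^T(M-\Sigma)J$ are $\Gamma_{ij}$ times the slopes of $\chi_{ij}$, which lie in $[q'(1),2^{N-1}q'(1)]$. The same comparison, now with the factor one half, shows that $M-\Sigma$ is positive definite. Hence so is $M$. Comparing coefficients in \eqref{eq:SigmaM} also gives $J_i^TMJ_j=m_{ij}\Gamma_{ij}$ with scalars $m_{ij}$, where
\begin{equation}\label{eq:mii}
m_{ii}=q'(t_i)+\frac{t_iq'(t_i)-q(t_i)}{N-1}=t_i^{N-2}(t_i+N-1)^2=t_i^{-N}q(t_i)^2 .
\end{equation}

\emph{Step 3: the data.}
Put $\rho_*=\frac N2\sum_ir_i/t_i$ and $\mu=\lambda\beta\rho_*^{\beta-1}$. Choose $X$ and $Y$ with
\begin{equation}\label{eq:data}
XX^T=m\mu\Sigma,\qquad Y=M^{1/2}\Sigma^{-1}X ,
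\end{equation}
for instance $X=(m\mu\Sigma)^{1/2}$. Only \eqref{eq:data} is used below, so the value of $m$ plays no further role. If all $t_i$ tend to $1$, then all $\chi_{ij}$ tend to the same function and $\Sigma$ tends to $(N-1)I$. This proves the claim on the condition number. Define
\[
L_*=\frac{\|Y\|_F^2}{2m}+\lambda\rho_*^\beta-\mu\rho_*-\frac{\mu r}2,\qquad
\Phi(P)=M^{1/2}\sum_{i=1}^h\frac{J_iP^{(i)}J_i^T}{q(t_i)} .
\]
The matrix $J^{-1}M^{-1/2}\Phi(P)J^{-T}$ is block diagonal with blocks $P^{(i)}/q(t_i)$. Hence $\Phi$ is injective, and $\Phi(P)$ has rank $r$ for $P\in\Gr(n,D)$.

\emph{Step 4: an identity for the loss.}
Take an SVD of $W$. For a singular value $s>0$ with right singular vector $v$, put $t=s^{-2/N}$ and
\[
\Theta(t,v)=q(t)\Big\|Wv-\frac{M^{1/2}v}{q(t)}\Big\|^2+\frac{v^TQ(t)v}{t\,q(t)} .
\]
Expanding, and using $\|Wv\|^2=s^2=t^{-N}$ and $tq(t)=t^N(t+N-1)$, we obtain
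\[
\Theta(t,v)=s^2v^T\Sigma v-2\langle Wv,M^{1/2}v\rangle+Ns^{2/N}+1 .
\]
By \eqref{eq:data}, the data term of the loss equals $\frac1{2m}\|Y\|_F^2+\frac\mu2\tr(W\Sigma W^T)-\mu\langle W,M^{1/2}\rangle$. Let $\omega(\rho)=\lambda\rho^\beta-\lambda\rho_*^\beta-\mu(\rho-\rho_*)$. Summing over the positive singular values yields
\begin{equation}\label{eq:identity}
\LL(\W)-L_*=\omega(\rho(\W))+\mu\Delta(\W)+\frac\mu2(r-\rank W)+\frac\mu2\sum_{(t,v)}\Theta(t,v).
\end{equation}
Every term on the right is nonnegative, by convexity of $\rho^\beta$, Lemma~\ref{lem:balanced} and \eqref{eq:pencil}. Thus $\LL\ge L_*$.

\emph{Step 5: proof of (a), and an upper estimate.}
Let $E(P)=\epsilon^2$ be small. For each $i$, let $\xi$ run through an orthonormal basis of the range of $P^{(i)}$, and put $v=J_i\xi$ and $u=m_{ii}^{-1/2}M^{1/2}v$. By the definition of $K$, the $r$ vectors $v$ have Gram matrix $I+O(\epsilon)$. So do the vectors $u$, because $J_i^TMJ_j=m_{ij}\Gamma_{ij}$. By \eqref{eq:mii},
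\[
\Phi(P)=\sum t_i^{-N/2}uv^T,\qquad t_i^{-N/2}u=M^{1/2}v/q(t_i).
\]
Orthonormalize both families, moving each vector by $O(\epsilon)$. This gives an SVD of a matrix $\widehat W=\Phi(P)+O(\epsilon)$ whose singular values are $t_i^{-N/2}$, with multiplicities $r_i$. On $\B(\widehat W)$ the first three terms of \eqref{eq:identity} vanish, and the last is $O(\epsilon^2)$ because $Q(t_i)J_i=0$. Taking $\epsilon=0$ proves (a).

The function $W\mapsto\LL(\B(W))-L_*$ is smooth and nonnegative on the manifold of matrices of rank $r$, so its square root is locally Lipschitz. We may therefore pass from $\widehat W$ to $\Phi(P)$. For $P$ near a zero of $E$ this gives
\begin{equation}\label{eq:up}
\LL(\B(\Phi(P)))-L_*\le C\,E(P).
\end{equation}

\emph{Step 6: proof of (b).}
Suppose $\LL(\W)=L_*$. By \eqref{eq:identity}, $W$ has rank $r$ and $\W\in\B(W)$. By \eqref{eq:pencil}, each pair $(t,v)$ satisfies $t=t_i$, $v=J_i\xi$ and $Wv=M^{1/2}v/q(t_i)$ for some $i$ and $\xi$. Let $U_i\subset\RR^D$ be the span of the vectors $\xi$ that belong to $i$. Then $\sum_i\dim U_i=r$, and the form $K_{ij}$ vanishes on $U_i\times U_j$ for $i\ne j$.

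Let $U$ be the sum of the primal $U_i$, and put
\[
\sigma=\dim U,\qquad \kappa=\sum_{i\le2g}(\sigma-\dim U_i)\ge0 .
\]
Every dual $U_j$ lies in $U^\perp$. Hence
\begin{equation}\label{eq:count}
(2g-1)D+1=r\le 2g\sigma-\kappa+(2g-1)(D-\sigma),
\end{equation}
that is, $\kappa\le\sigma-1$.

If $\sigma\ge2$, one of the forms $e_ie_j^T-e_je_i^T$ does not vanish on $U\times U$. This form joins at least $D$ disjoint pairs of primal indices, and in each pair one of the two subspaces must be smaller than $U$. Then $\kappa\ge D\ge\sigma$, a contradiction.

So $\sigma=1$, $\kappa=0$, and \eqref{eq:count} is an equality. All primal subspaces equal $U$ and all dual ones equal $U^\perp$. The projection $P$ onto $U$ thus satisfies $E(P)=0$ and $W=\Phi(P)$.

\emph{Step 7: proof of (c).}
Let $P(x)$ be the curve of the valley of $E$, and put $z(x)=\B(\Phi(P(x)))$. This is a smooth curve in $\mathcal M/G$. Its derivative at $0$ is nonzero, since that of its product matrix is. Condition (i) of Definition~\ref{def:valley} follows from \eqref{eq:up}.

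For (ii), let $\W$ be close to $\B(\Phi(P_0))$ and write $\LL(\W)-L_*=\epsilon^2$. Singular values are continuous, so the pairs $(t,v)$ of $W$ fall into $h$ groups, where group $i$ has $r_i$ members and $t$ close to $t_i$. Consider a member $v=\sum_jJ_j\xi_j$ of group $i$. From \eqref{eq:identity} and \eqref{eq:pencil} we get $\xi_j=O(\epsilon)$ for $j\ne i$. Hence $\|\xi_i\|=1+O(\epsilon)$, and then
\[
t=t_i+O(\epsilon),\qquad Wv=M^{1/2}v/q(t_i)+O(\epsilon).
\]
The vectors $\xi_i$ of group $i$ are orthonormal up to $O(\epsilon)$. Let $P_i$ be the projection onto their span, which has dimension $r_i$. The sum of $vv^T$ over the group is $J_iP_iJ_i^T+O(\epsilon)$. Since $W=\sum(Wv)v^T$ and different groups are orthogonal,
\[
W=M^{1/2}\sum_i\frac{J_iP_iJ_i^T}{q(t_i)}+O(\epsilon),\qquad P_iK_{ij}P_j=O(\epsilon)\quad(i\ne j).
\]
For primal $i$ and dual $j$ the ranks add up to $D$, so that
\[
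\|P_i+P_j-I\|_F^2=2\|P_iP_j\|_F^2=O(\epsilon^2).
\]
With $P=P_1$ it follows that $P_i=P^{(i)}+O(\epsilon)$ for all $i$. Therefore
\[
W=\Phi(P)+O(\epsilon),\qquad E(P)=O(\epsilon^2).
\]
As $\Phi$ is affine and injective, $P$ is close to $P_0$. The valley property of $E$ provides $x$ with $P=P(x)+O(\epsilon)$ and $x^p=O(\epsilon^2)$. Finally $\Delta(\W)=O(\epsilon^2)$ by \eqref{eq:identity}, so Lemma~\ref{lem:balanced} gives $\dist(\W,z(x))=O(\epsilon)$. This is (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal} and Corollary~\ref{cor:ER}}\label{prf:universal}
\begin{proof}
List the matrices of the given quadratic forms, followed by $D$ copies of each $e_ie_j^T-e_je_i^T$, and take $n=1$. For a unit vector $\xi$ we have $E(\xi\xi^T)=\sum_j(\xi^TA_j\xi)^2$, to which the alternating matrices contribute nothing. So the zero set of $E$ is $\mathcal Z$, and Proposition~\ref{prop:realize}(a),(b) proves the theorem. The construction also makes sense when $\mathcal Z$ is empty. Since $\LL$ attains its minimum,
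\[
\min\LL\le L_*\quad\Longleftrightarrow\quad\mathcal Z\ne\emptyset .
\]

The problem in the corollary clearly lies in $\exists\RR$. It is $\exists\RR$-hard to decide whether integer polynomials of degree at most two have a common zero $z$ in the closed unit ball \cite{Sch}. Homogenize them with a variable $z_0$ and add the equation $\|z\|^2+y^2=z_0^2$. The resulting quadratic forms have a common projective zero exactly when the answer is yes. It remains to make the data rational.

Take $t_i=1+i/h$ and a rational $\delta$. Then $\Gamma$, $\widehat\Sigma=J^T\Sigma J$, $\widehat M=J^TMJ$, $\rho_*$ and $\mu$ are rational and computable in polynomial time. A rational positive definite matrix can be written in polynomial time as a Gram matrix of rational vectors. To do so, take its $LDL^T$ decomposition and write each pivot $a/b=ab/b^2$ as a sum of squares, using the binary expansion of $ab$. We thus find rational rectangular matrices $F_1,F_2,R$ with
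\[
F_1^TF_1=\Gamma,\qquad F_2^TF_2=\widehat M,\qquad RR^T=m\mu\widehat\Sigma ,
\]
where $m$ is the number of columns of $R$. For the last equation, factor $\mu\widehat\Sigma$, append zero columns until $m$ is a square, and multiply by $\sqrt m$.

The matrices $X=J^{-T}R$ and $Y=M^{1/2}J\widehat\Sigma^{-1}R$ satisfy \eqref{eq:data}. The matrices $O=F_1J^{-1}$ and $O'=F_2J^{-1}M^{-1/2}$ have orthonormal columns, and
\[
OX=F_1\Gamma^{-1}R,\qquad O'Y=F_2\widehat\Sigma^{-1}R
\]
are rational. Hence $L_*$ is rational too. Passing from $(X,Y)$ to $(OX,O'Y)$ does not change the minimum. Indeed, $(W_1,W_N)\mapsto(W_1O^T,O'W_N)$ preserves the loss, and in the reverse direction $(W_1,W_N)\mapsto(W_1O,O'^TW_N)$ does not increase it.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:chain}}\label{prf:chain}
\begin{proof}
\emph{Step 1: matrix equations.}
Let $Z_1,\dots,Z_b\in\RR^{n\times n}$ be unknowns, and let $\Xi$ be the block column with blocks $Z_0=I,Z_1,\dots,Z_b$. Call an equation \emph{admissible} if it has the form
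\[
\Xi^TA\,\Xi=\sum_{i,j=0}^bZ_i^TA^{ij}Z_j=0
\]
for a constant matrix $A$. Sending the unknowns to the projection $P$ onto the range of $\Xi$ parametrizes an open subset of $\Gr(n,D)$, where $D=(b+1)n$. Near the origin, $\|PAP\|_F$ is comparable to $\|\Xi^TA\,\Xi\|_F$. So it suffices to find a system of admissible equations, solved by the origin, whose sum of squared residuals has the required valley there.

We may also use \emph{two-sided terms} $BZB'$ with constant $B,B'$. For each such term, introduce an unknown $\widetilde Z$ and the admissible linear equation $\widetilde Z-Z^TB^T=0$, and replace the term by $\widetilde Z^TB'$. If $H$ has rank at most $\kappa$, the entrywise product $H\circ Z$ is a sum of $\kappa$ two-sided terms, because $(uv^T)\circ Z=\operatorname{diag}(u)Z\operatorname{diag}(v)$.

\emph{Step 2: the variables.}
Fix integers $\nu\ge3$ and $w\ge2$, and let $\Omega_0=\{1,\dots,w\}^\nu$. By the pigeonhole principle, some integer $R\le\nu w^2$ is the squared norm of at least $w^{\nu-2}/\nu$ points of $\Omega_0$. Hence
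\[
\mathcal S=\{s\in\ZZ^\nu:\|s\|^2=R\}=\{\pm s_1,\dots,\pm s_\tau\}\qquad\text{with }\tau=|\mathcal S|/2\ge w^{\nu-2}/\nu .
\]
Let $\Omega_1=\Omega_0+\mathcal S$ and $\Omega=\{-4\nu w,\dots,4\nu w\}^\nu$. The set $\Omega$ contains every lattice point within distance $2\sqrt R$ of $\Omega_1$. All matrices below are indexed by $\Omega\times\Omega$, so $n=|\Omega|\le(9\nu w)^\nu$. Define
\[
H_{aa'}=\|a-a'\|^2-R,\qquad H'_{aa'}=\|a-a'\|^2-4R .
\]
Both matrices have rank at most $\nu+2$.

Let $\mathcal V$ be the space of matrices $Z$ with $H\circ Z=0$ whose rows outside $\Omega_0$ vanish. These are the matrices supported on the positions $(a,a+s)$ with $a\in\Omega_0$ and $s\in\mathcal S$. Order $\Omega_0$ along a path whose consecutive points are lattice neighbors, from $a_{\rm first}$ to $a_{\rm last}$. List the pairs $(a,s_j)$ by running along this path for $j=1$, then for $j=2$, and so on. Call the list $(a^1,s^1),\dots,(a^\ell,s^\ell)$, so that
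\[
\ell=\tau w^\nu\ge w^{2\nu-2}/\nu .
\]
The entries $z_i^\pm=Z_{a^i,\,a^i\pm s^i}$ are coordinates on $\mathcal V$.

\emph{Step 3: the shift.}
Let $\Lambda:\mathcal V\to\mathcal V$ replace $z_i^\pm$ by $z_{i+1}^\pm$, where $z_{\ell+1}^\pm=0$. This map is a sum of $2\nu+1$ two-sided terms. For each of the $2\nu$ unit lattice vectors $e$, one term has entry $Z_{a+e,a'+e}$ at $(a,a')$ if the path steps from $a$ to $a+e$ and $a'+e\in\Omega$, and is zero elsewhere. The last term moves the entry at $(a_{\rm first},a_{\rm first}\pm s_{j+1})$ to $(a_{\rm last},a_{\rm last}\pm s_j)$ for $j<\tau$. Each term selects and relabels rows and columns separately, so it has the form $BZB'$. We use this sum to define $\Lambda$ on all matrices.

\emph{Step 4: the products.}
Let $Z,\bar Z\in\mathcal V$ and $H'_{aa'}=0$. The only point at distance $\sqrt R$ from both $a$ and $a'$ is their midpoint. Therefore
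\[
(Z^T\bar Z)_{aa'}=z_i^\mp\,\bar z_i^\pm\quad\text{if }(a,a')=(a^i\mp s^i,\ a^i\pm s^i),
\]
and this entry is zero if $(a,a')$ is not of that form. Let $\mathbf 1\in\mathcal V$ have all coordinates equal to one, and put
\[
\mathcal R(Z)=\mathbf 1^T\Lambda(Z)-Z^TZ .
\]
For $Z\in\mathcal V$, the rows of $\mathcal R(Z)$ outside $\Omega_1$ vanish. Apart from zeros, its entries on the zero set of $H'$ are exactly
\begin{equation}\label{eq:chain}
z_{i+1}^\pm-z_i^+z_i^-,\qquad i=1,\dots,\ell .
\end{equation}

\emph{Step 5: absorbing the other entries.}
Every row of $H'$ indexed by $\Omega_1$ has the same number $\tau'$ of zeros, namely the number of lattice vectors of squared norm $4R$. Let $V$ be an $n\times\tau'$ Vandermonde matrix with distinct nodes, so that any $\tau'$ of its rows are independent. Pad it with zero columns to make it square. Let $\mathcal V'$ be the space of matrices $Z'$ with $Z'V=0$ whose rows outside $\Omega_1$ vanish.

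The map $Z'\mapsto H'\circ Z'$ is a linear bijection from $\mathcal V'$ onto the matrices that vanish on the zero set of $H'$ and in the rows outside $\Omega_1$. Indeed, in each row of $\Omega_1$ the image determines all but $\tau'$ entries of $Z'$, and $Z'V=0$ has exactly one solution for the remaining ones.

\emph{Step 6: the system.}
Consider the equations
\begin{equation}\label{eq:system}
Z\in\mathcal V,\qquad Z'\in\mathcal V',\qquad z_1^+=z_1^-,\qquad \mathcal R(Z)-H'\circ Z'=0 .
\end{equation}
Besides $Z^TZ$, they involve $O(\nu)$ two-sided terms, with an absolute implied constant. By Step~1 they become $g=O(\nu)$ admissible equations in $b=O(\nu)$ unknowns. All but one of these equations are linear.

Define a polynomial curve through the origin as follows. Let $Z(x)\in\mathcal V$ have coordinates $z_i^\pm=x^{2^{i-1}}$. Let $Z'(x)\in\mathcal V'$ solve the last equation in \eqref{eq:system} off the zero set of $H'$, and let the auxiliary unknowns satisfy their defining equations. The curve has nonzero derivative at $0$. By \eqref{eq:chain}, its only nonzero residuals are two entries equal to $-x^{2^\ell}$. This gives Definition~\ref{def:valley}(i) with $p=2^{\ell+1}$.

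Now take a point near the origin whose residuals have norm $\epsilon$. Moving it by $O(\epsilon)$, we can satisfy all linear equations exactly, and the remaining residual is still $O(\epsilon)$. Put $x=z_1^+=z_1^-$. Induction on $i$ in \eqref{eq:chain} gives
\[
z_i^\pm=x^{2^{i-1}}+O(\epsilon),\qquad x^{2^\ell}=O(\epsilon).
\]
By Step~5 also $Z'=Z'(x)+O(\epsilon)$, and the auxiliary unknowns depend linearly on $(Z,Z')$. This proves (ii).

Finally, $(4g-1)D\le C_\nu w^\nu$, where $C_\nu$ depends only on $\nu$. Given $\eps$, fix $\nu>2/\eps$, and for large $d$ take $w=\lfloor(d/C_\nu)^{1/\nu}\rfloor$. Then $(4g-1)D\le d$ and $\ell\ge c_\nu d^{2-2/\nu}\ge d^{2-\eps}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{prf:lower}
\begin{proof}
Propositions~\ref{prop:chain} and \ref{prop:realize} give a network with an orbit $\mathcal O$ of global minimizers at which $\LL$ has a valley of order $p=2^{\ell+1}$. Put
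\[
\alpha=\frac1{p-2}\le2^{-\ell}\le2^{-d^{2-\eps}} .
\]
For large $d$ we have $\alpha<\gamma-\frac12$.

Apply Lemma~\ref{lem:barrier} on $\mathcal M/G$ and lift $\psi$ to an invariant open neighborhood $\mathcal N$ of $\mathcal O$ with $\Crit\cap\,\mathcal N=\mathcal O$. Since the minimum is strict in the quotient, we can shrink $\mathcal N$ and choose $\theta>0$ so that
\[
\mathcal K=\{\W\in\mathcal N:\LL(\W)\le L_*+\theta\}
\]
is compact. Choose $\varrho>0$ such that the closed $\varrho$-neighborhood of $\mathcal K$ lies in $\mathcal N$. Choose $z>0$ such that the open set
\[
\mathcal U=\{\W\in\mathcal N:\LL(\W)<L_*+\theta/2,\ \psi(\W)>z\}
\]
is nonempty. By enlarging the constant $C$ in the theorem, we may assume that $\eta$ is as small as we wish.

Write $L_k$ and $\psi_k$ for the values of $\LL$ and $\psi$ at $\W(k)$. Until the iterates leave $\mathcal K$, each step has length at most $\varrho$. Taylor's formula and Lemma~\ref{lem:barrier} then give
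\begin{align}
L_{k+1}&\le L_k+\eta_k\xi_k+C\eta_k^2,\label{eq:Lstep}\\
\psi_{k+1}&\ge\psi_k-C\eta_k|\psi_k|^{p-1}+\eta_k\xi_k'-C\eta_k^2 .\label{eq:psistep}
\end{align}
Here $\xi_k$ and $\xi_k'$ are the inner products of $\nabla\LL-\nabla\LL_{S_k}$ with $\nabla\LL$ and $\nabla\psi$ at $\W(k)$. We set them to zero from the first exit on, so they are bounded martingale differences.

Let $\zeta_k=(k+2)^\alpha(\eta_k\xi'_k-C\eta_k^2)$. Since $\alpha<\gamma-\frac12$, we have $\sum_k(k+2)^{2\alpha}\eta_k^2\le C\eta^2$. By Doob's maximal inequality, with probability at least $1-C\eta^2$,
\[
\sup_k\sum_{j\le k}(\eta_j\xi_j+C\eta_j^2)\le\frac\theta2\qquad\text{and}\qquad\sup_k\Big|\sum_{j\le k}\zeta_j\Big|\le\frac z8 .
\]
We work on this event. By \eqref{eq:Lstep} and induction, the iterates never leave $\mathcal K$. In particular, their critical accumulation points lie in $\mathcal O$.

Put $u_k=(k+1)^\alpha\psi_k$. If $u_k\ge0$, then \eqref{eq:psistep} reads
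\[
u_{k+1}\ge\Big(\frac{k+2}{k+1}\Big)^{\alpha}\big(1-C\eta_k\psi_k^{p-2}\big)u_k+\zeta_k .
\]
We distinguish two cases. If $u_k>z$, then $u_{k+1}\ge\frac78z+\zeta_k$ for small $\eta$, because $\psi$ is bounded on $\mathcal K$. If $0\le u_k\le z$, then $\psi_k^{p-2}\le z^{p-2}/(k+1)$. For small $\eta$ this implies
\[
1-C\eta_k\psi_k^{p-2}\ge1-\frac\alpha{k+2}\ge\Big(\frac{k+1}{k+2}\Big)^\alpha ,
\]
and so $u_{k+1}\ge u_k+\zeta_k$.

Suppose that $u_0,\dots,u_k\ge0$, and let $j\le k$ be the last index with $u_j>z$. It exists since $u_0>z$. The two cases give
\[
u_{k+1}\ge\frac78z+\sum_{i=j}^k\zeta_i\ge\frac58z .
\]
By induction, $\psi_k\ge\frac58z\,(k+1)^{-\alpha}$ for all $k$.

If $\dist(\W(k),\Crit)\le\varrho$, then a nearest critical point lies in $\mathcal N$ and hence in $\mathcal O$, where $\psi$ vanishes. In that case $\psi_k\le C\dist(\W(k),\Crit)$. Otherwise the distance exceeds $\varrho$. In both cases it is at least $c\,(k+1)^{-\alpha}$.
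\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{prf:upper}
\begin{proof}
Let $L_k=\LL(\W(k))$ and $g_k=\|\nabla\LL(\W(k))\|_F$. The iterates stay in a deterministic ball, so
\[
L_{k+1}=L_k-\eta_kg_k^2+\zeta_k,\qquad\zeta_k=\eta_k\xi_k+O(\eta_k^2),
\]
with bounded martingale differences $\xi_k$. Since $a<\gamma-\frac12$, the series $\sum_kk^a\zeta_k$ converges almost surely. Fix a realization for which this and the conclusions of Theorem~\ref{thm:source} hold. Summation by parts gives $|\sum_{j\ge k}\zeta_j|\le C_1k^{-a}$. Hence the nonincreasing sequence $v_k=\sum_{j\ge k}\eta_jg_j^2$ satisfies
\begin{equation}\label{eq:tail}
|v_k-(L_k-L_\infty)|\le C_1k^{-a}.
\end{equation}

By Theorem~\ref{thm:loj}(a), $g_j\ge c|L_j-L_\infty|$ for large $j$. Suppose that $k$ is large and $v_{2k}\ge2C_1k^{-a}$. For $k\le j<2k$ we then have $g_j\ge cv_j/2$, so that
\[
\frac1{v_{j+1}}-\frac1{v_j}\ge\frac{\eta_jg_j^2}{v_j^2}\ge\frac{c^2\eta_j}4 .
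\]
Summing gives $v_{2k}=O(k^{\gamma-1})$. As $a<1-\gamma$, we conclude that $v_k=O(k^{-a})$ in either case. By \eqref{eq:tail}, this proves the rate for the loss.

Let $k'\ge k$ be minimal with $\sum_{j=k}^{k'}\eta_j\ge k^{-a/3}$. Some $j\in[k,k']$ satisfies $g_j^2\le v_kk^{a/3}=O(k^{-2a/3})$. The stochastic gradients are bounded, so minimality of $k'$ gives $\|\W(j)-\W(k)\|_F=O(k^{-a/3})$. The gradient is Lipschitz on the ball, and hence $g_k=O(k^{-a/3})$.

Finally, $\nabla\LL$ is a polynomial map of degree $2\beta-1$ in at most $Nd^2$ variables. The exponent in Theorem~\ref{thm:loj}(b) is then at most $(12\beta)^{Nd^2}$, which proves the last claim.
\end{proof}

\section{Appendix}

We prove Lemma~\ref{lem:balanced} by the convexity argument of Kempf and Ness \cite{KN}.

\begin{proof}
Let $\rank W=r$. Choose a matrix $V$ whose columns are an orthonormal basis of the row space of $W$, and put $S=(V^TW^TWV)^{1/2}$ and $U=WVS^{-1}$. Locally, these matrices can be chosen to depend smoothly on $W$. Define a factorization of $W$ by
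\[
B_1=S^{1/N}V^T,\qquad B_2=\dots=B_{N-1}=S^{1/N},\qquad B_N=US^{1/N}.
\]
It satisfies $\Delta=0$ and $B_jB_j^T=B_{j+1}^TB_{j+1}$.

For any other factorization and $j<N$, the matrix $W_j\cdots W_1$ has the same row space as $W$. It therefore equals $T_jB_j\cdots B_1$ for an invertible $T_j$. By the polar decomposition of $T_j$, after applying an element of $G$ we have $W_j=e^{H_j}B_je^{-H_{j-1}}$, with symmetric $H_j$ and $H_0=H_N=0$.

Let $W_j(u)=e^{uH_j}B_je^{-uH_{j-1}}$ and $\varphi(u)=\frac12\sum_j\|W_j(u)\|_F^2$. Then
\[
\varphi'(0)=\sum_{j=1}^{N-1}\tr\big(H_j(B_jB_j^T-B_{j+1}^TB_{j+1})\big)=0,\qquad
\varphi''(u)=2\sum_{j=1}^N\|H_jW_j(u)-W_j(u)H_{j-1}\|_F^2 .
\]
The first $N-1$ factors have full row rank, so $\varphi''(u)=0$ forces successively $H_1=\dots=H_{N-1}=0$. Hence $\Delta(\W)=\varphi(1)-\varphi(0)$ is positive unless $H=(H_j)_j$ vanishes.

For $W$ in a compact set, compactness gives $\varphi''(u)\ge c\|H\|_F^2$ whenever $|u|\,\|H\|_F\le1$. With convexity this yields $\Delta(\W)\ge c\min\{\|H\|_F^2,1\}$, which implies the distance estimate. The inequality $\Delta\ge0$ extends to all networks by continuity, since $\mathcal M$ is dense.
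\end{proof}

\end{document}
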